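# THE GAP BETWEEN THE SIMPLE AND PERMUTATION BAYES RISKS IN THE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

An oracle that knows the distributions of $n$ independent observations, but not which belongs to which, may treat the observations separately or jointly. The two resulting risks are compared. For arbitrary component distributions, their difference per component is shown to vanish, uniformly over losses in $[0,1]$ that may depend on the observation, if and only if $\operatorname{tr}(A-A^2)=o(n)$, where $A$ is the overlap matrix of the distributions. For squared error, an explicit bound is obtained without regularity conditions. For normal observations of variance 1 with means in an interval of length $L$, the largest difference in total squared-error risk is shown to be of order $\min\{L^4,L^2,L\sqrt{\log(e+n/L)},n\}$, for all $n\ge2$ and $L>0$. Under a fixed bound on the $r$th moment of the means, its order is $n^{1/(r+1)}$. For fixed $L$, an explicit correction of the simple oracle rule comes within $O(n^{-1/2})$ of the total permutation Bayes risk.

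## 1. Introduction

The compound decision problem of Robbins (1951) has two natural standards of performance. Let $X_1,\dots,X_n$ be independent, with parameters $\theta_1,\dots,\theta_n$, and suppose that the empirical distribution $G_n$ of the parameters is revealed. One may apply the Bayes rule against $G_n$ to each observation separately, with total risk $R_S$. Alternatively, one may use the Bayes rule for the uniform prior on all matchings of parameters to observations, with total risk $R_P\le R_S$.

Edelman (1988) calls the second problem the *permutation Bayes problem*, and gives it as the reason for estimating $G_n$. His optimality theorem, like most later ones [for example, Jiang and Zhang (2009)], is stated in terms of $R_S$. Yet only $R_P$ is a lower bound for all procedures that treat the components symmetrically, as empirical Bayes procedures do. This leaves a question:

*When is $R_S-R_P$ negligible, and how large can it be?*

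Hannan and Robbins (1955) showed that the difference is $o(n)$ for two fixed distributions. Hannan and Huang (1972) obtained $O(\sqrt n)$ for finitely many, and Mashayekhi (1993) treated certain compact families. For squared error, Greenshtein and Ritov (2009) obtained $O(1)$ under moment conditions on likelihood ratios. For normal means of range $L$, their constant grows exponentially in $L^2$.

Han and Niles-Weed (2024) studied permutation mixtures through the overlap matrix used below. The closest earlier results are those of Han, Niles-Weed, Shen and Wu (2025) and Liang and Han (2025) for Poisson and normal models. Their bounds depend polynomially on the range and extend to some unbounded classes, but carry additional powers of $\log n$. Liang and Han also found the regimes $L^4$, $L^2$ and $L\sqrt{\log n}$ for a different quantity, $\log(1+\chi^2)$ between a permutation mixture and its i.i.d. counterpart.

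Three questions that these papers appear to leave open are answered here. Theorem 2 gives a necessary and sufficient condition for the oracles to be asymptotically equivalent, for arbitrary distributions and uniformly over bounded losses that may depend on the observation. Theorems 4 and 5 give the exact worst-case order of the squared-error gap for normal means, including the class of bounded variance proposed by Edelman. They rest on a general inequality, Theorem 3. Finally, Theorem 6 evaluates the gap up to a vanishing error for every configuration of normal means in a fixed interval.

## 2. Some comparison theorems

Let $X_1,\dots,X_n$ be independent, with arbitrary densities $f_1,\dots,f_n$ relative to a $\sigma$-finite measure $\mu$. Put

$$F=\sum_j f_j,\qquad p_j=\frac{f_j}{F},\qquad p=(p_1,\dots,p_n),\qquad A_{jl}=\int\frac{f_jf_l}{F}\,d\mu .$$

The *overlap matrix* $A$ is symmetric and doubly stochastic, with $j$th row $A_j=Ep(X_j)$. With $\|\cdot\|$ the Euclidean norm, define

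$$T=\operatorname{tr}A,\qquad W=\operatorname{tr}(A-A^2)=\sum_jE\|p(X_j)-A_j\|^2 .$$

Then $1\le T\le n$ and $0\le W\le T$. The letters $c,C$ denote positive constants, absolute unless otherwise stated.

Let $J$ be a uniformly chosen label, let $X$ have density $f_J$, and draw $J'$ from $p(X)$. The law of $(J,X,J')$ is symmetric in $J$ and $J'$, and $P(J=j,J'=l)=A_{jl}/n$.

In the permutation Bayes problem one observes $Y_i=X_{\pi(i)}$, where $\pi$ is an independent uniform permutation. Write $\Pi_{ij}=P(\pi(i)=j\mid Y_1,\dots,Y_n)$. For the label of $Y_i$, the permutation oracle uses the posterior $\Pi_i$ and the simple oracle uses $p(Y_i)$. Set

$$\Delta=\sum_iE\|\Pi_i-p(Y_i)\|_1,\qquad K=\sum_{i,j}E\,\Pi_{ij}\log\frac{\Pi_{ij}}{p_j(Y_i)} .$$

The first proof uses the random ordering device of Radhakrishnan (1997), in a form close to those of Cuckler and Kahn (2009) and Anari and Rezaei (2019).

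**THEOREM 1.** *For any densities $f_1,\dots,f_n$,*

$$\frac{\Delta^2}{2n}\le K\le 41\,T\log\frac{en}{T}.$$

**PROOF.** The left inequality follows from those of Pinsker and Schwarz. For the right one, put $\xi_i=\Pi_{i\pi(i)}$ and $\zeta_i=p_{\pi(i)}(Y_i)$. Then $K=nE\log(\xi_1/\zeta_1)$ and $E\zeta_1=T/n$.

The posterior probability of a permutation $\sigma$ is $Z^{-1}\prod_ip_{\sigma(i)}(Y_i)$, where $Z$ is the normalizing sum. The likelihood ratio of $Y$ against an i.i.d. sample from $F/n$ is $n^nZ/n!$. Its expected logarithm is nonnegative, so $E\log Z\ge-n$.

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$. Visit the indices in decreasing order of $U_i$, assigning to $i$ an unused label $j$ with probability proportional to $\Pi_{ij}$. This produces $\sigma$ with probability

$$\prod_i\frac{\Pi_{i\sigma(i)}}{\sum_{k:U_k\le U_i}\Pi_{i\sigma(k)}},$$

and these probabilities sum to at most 1. The divergence of the posterior from this distribution is therefore nonnegative, which gives

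$$K\le n+\sum_iE\log\sum_{k:U_k\le U_i}\Pi_{i\pi(k)} .$$

Given $Y$, $\pi$ and $U_i=u$, the inner sum has mean $\xi_i+u(1-\xi_i)$. Moreover,

$$1+\int_0^1\log\{\xi+u(1-\xi)\}\,du=\frac{\xi\log(1/\xi)}{1-\xi}\le\omega(\xi),$$

where $\omega(s)=s\log(e/s)$ on $[0,1]$ and $\omega(s)=1$ for $s>1$. The function $\omega$ is concave and nondecreasing, so Jensen's inequality yields

$$K/n\le E\omega(\xi_1)\le\omega(e^3T/n)+P(\xi_1>e^3\zeta_1).$$

Since $E(\zeta_1/\xi_1)\le1$ and $\log s-1+1/s\ge0$,

$$K/n\ge E\{\log(\xi_1/\zeta_1)-1+\zeta_1/\xi_1\}\ge2P(\xi_1>e^3\zeta_1).$$

Hence $K/n\le2\omega(e^3T/n)\le2e^3\omega(T/n)$. □

Now consider a finite action space and a loss $\ell(j,x,a)\in[0,1]$, incurred when action $a$ is taken on an observation $x$ with label $j$. Let $\Gamma^*$ be the supremum of $R_S-R_P$ over all such problems. Then

$$\Delta/4\le\Gamma^*\le\Delta/2. \tag{1}$$

Indeed, the two posterior expected losses of any action differ by at most $\frac12\|\Pi_i-p(Y_i)\|_1$. For the lower bound, let the actions be the sets $B$ of labels, and take

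$$\ell(j,x,B)=\tfrac12\Big\{1+\sum_{l\in B}p_l(x)-1_B(j)\Big\}.$$

For this loss $R_S=n/2$ and $R_P=n/2-\Delta/4$.

**THEOREM 2.** *For any densities $f_1,\dots,f_n$,*

$$\frac{W}{8n}\le\frac{\Gamma^*}{n}\le C\Big(\frac Wn\Big)^{1/27}.$$

*Consequently, for any triangular array of distributions, $\Gamma^*=o(n)$ if and only if $\operatorname{tr}(A-A^2)=o(n)$.*

**PROOF.** The variable $Q_j=\sum_lp_j(X_l)$ is a sum of independent variables in $[0,1]$ and has mean 1. Its variance $s_j^2$ is thus at most 1, and

$$E(Q_j-1)^4\le s_j^2+3s_j^4\le4s_j^2.$$

Hölder's inequality gives $E|Q_j-1|\ge s_j^2/2$. The columns of $\Pi$ sum to 1, so

$$\Delta\ge\sum_jE|Q_j-1|\ge\tfrac12\sum_js_j^2=W/2.$$

With (1), this proves the lower bound.

For the upper bound, take any partition of the labels. Let $S(j)$ be the cell containing $j$, put $c_j=\sum_{l\notin S(j)}A_{jl}$, and let $\Delta(S)$ denote $\Delta$ computed from the densities in the cell $S$ alone. Revealing the cell of every $\pi(i)$ splits the permutation problem into one problem per cell. By convexity, it can only increase the expected distance of the posterior from $p(Y_i)$. Also, conditioning $p(x)$ on $S$ changes it by $2\sum_{l\notin S}p_l(x)$ in $\ell_1$ norm. Therefore

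$$\Delta\le\sum_S\Delta(S)+2\sum_jc_j. \tag{2}$$

To choose the partition, put $\varepsilon=W/n$ and fix $0<\delta\le1$. Since $E\|p(X)-A_J\|^2=\varepsilon$, symmetry gives

$$E\|A_J-A_{J'}\|\le2\sqrt\varepsilon. \tag{3}$$

For $\tau\in[\delta,2\delta]$, let $N_j=\{m:A_{jm}>\tau\}$, and place $j$ and $l$ in the same cell when $N_j=N_l$. At most $2/\delta$ coordinates exceed $\delta$ in either $A_j$ or $A_l$. For uniformly chosen $\tau$, it follows that $P(N_j\ne N_l)\le\sqrt2\,\delta^{-3/2}\|A_j-A_l\|$. By (3), $\tau$ may be fixed so that

$$\sum_jc_j\le3n\delta^{-3/2}\sqrt\varepsilon. \tag{4}$$

First consider the cell $S_0$ on which $N_j$ is empty, if there is one. For $j\in S_0$,

$$\frac{p_j}{\sum_{l\in S_0}p_l}\le p_j+\sum_{l\notin S_0}p_l .$$

The overlap matrix of this cell thus has trace at most $\sum_{j\in S_0}(A_{jj}+c_j)\le2\delta n+\sum_jc_j$. Theorem 1 and (4) give

$$\Delta(S_0)\le Cn(\delta+\delta^{-3/2}\sqrt\varepsilon)^{1/3}.$$

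Every other cell has at most $1/\delta$ members, because the columns of $A$ sum to 1. Those containing a label with $c_j>\delta$ contribute at most $2\delta^{-2}\sum_jc_j$ to (2), since $\Delta(S)\le2|S|$.

Let $S$ be one of the remaining cells, with common nonempty set $N$. As $c_j\le\delta$ on $S$, necessarily $N\subset S$. If $j\in S$ and $l\in N$, the symmetry of $A$ then gives $j\in N_l=N$. Hence $S=N$, and $A_{jl}>\delta$ for all $j,l\in S$. Put

$$\eta_S=\sum_{j\in S}\|p(X_j)-A_j\|+\sum_{j,l\in S}\|A_j-A_l\| .$$

For fixed $i\in S$ and all $j,l\in S$,

$$|p_l(X_j)-A_{ii}|\le|p_l(X_j)-A_{jl}|+|A_{jl}-A_{il}|+|A_{li}-A_{ii}|\le\eta_S .$$

The posterior weight of a matching within $S$ is a product of at most $1/\delta$ of these numbers $p_l(X_j)$, and $A_{ii}>\delta$. If $\eta_S\le\delta^2/4$, both posteriors for a label in $S$ are therefore within $C\eta_S/\delta^2$ of uniform in $\ell_1$ norm. If $\eta_S>\delta^2/4$, the same bound is trivial. Thus $\Delta(S)\le C\delta^{-3}E\eta_S$. By (3), the sum of $E\eta_S$ over these cells is at most $3n\sqrt\varepsilon/\delta$.

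Substitution in (2) yields

$$\Delta/n\le C\big\{\delta^{-4}\sqrt\varepsilon+(\delta+\delta^{-3/2}\sqrt\varepsilon)^{1/3}\big\}.$$

Take $\delta=\varepsilon^{1/9}$, or let $\delta\to0$ if $\varepsilon=0$, and apply (1). □

**COROLLARY.** *If the densities belong to a fixed family that is totally bounded in $L_1(\mu)$, then $\Gamma^*=o(n)$, uniformly in their choice.*

**PROOF.** If the family has an $\eta$-net of $m$ densities, then $W\le T\le\int\max_jf_j\,d\mu\le m+n\eta$. □

The remaining results concern squared error. Attach a real number $\theta_j$ to each label, and write $\Gamma=R_S-R_P$ for the difference in total risk when these numbers are estimated. The simple rule and its posterior variance are

$$t=\sum_jp_j\theta_j,\qquad v=\sum_{j<l}p_jp_l(\theta_j-\theta_l)^2 .$$

Let $X_{-j}$ denote the sample without $X_j$. A permutation equivariant rule has the form $t(X_j)+g(X_j;X_{-j})$, where $g$ is symmetric in its last $n-1$ arguments, and $R_P$ is the least total risk of such rules. Put

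$$u_j(x)=Eg(x;X_{-j}),\qquad V_j(x)=\operatorname{Var}g(x;X_{-j}).$$

Expanding the square shows that a rule of finite risk improves on $R_S$ by $\int B_g\,d\mu$, where

$$B_g=\sum_jf_j\{2(\theta_j-t)u_j-u_j^2-V_j\}. \tag{5}$$

Thus $\Gamma=\sup_g\int B_g\,d\mu$.

Where $f_j(x)f_l(x)>0$, define

$$w_{jl}(x)=\int\frac{f_j(y)f_l(y)}{f_j(x)f_l(y)+f_l(x)f_j(y)}\,d\mu(y),\qquad \kappa_{jl}=\frac1{w_{jl}}-f_j-f_l ,$$

with the conventions $0/0=0$, $1/0=\infty$ and $1/\infty=0$. Let $\rho_{jl}=\int\sqrt{f_jf_l}\,d\mu$. Schwarz's inequality and the inequality between harmonic and arithmetic means give $\rho_{jl}^2\le(f_j+f_l)w_{jl}\le1$. Hence

$$0\le\kappa_{jl}\le(f_j+f_l)(\rho_{jl}^{-2}-1). \tag{6}$$

The next proof uses the first-order projection of Hoeffding (1948). Such projections play a similar role in bounds for the Fisher information of sums [Madiman and Barron (2007)].

**THEOREM 3.** *For any densities $f_j$ and real numbers $\theta_j$,*

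$$\Gamma\le U:=\sum_{j<l}(\theta_j-\theta_l)^2\int_{f_jf_l>0}\frac{p_jp_l}{1/F+1/\kappa_{jl}}\,d\mu .$$

**PROOF.** Take a rule of finite risk. For almost every $x$, the variances $V_j(x)$ are finite for all labels with $f_j(x)>0$. Fix such an $x$ and consider only those labels. With $X_{-jl}$ the sample without $X_j$ and $X_l$, put

$$g_{jl}(y)=Eg(x;y,X_{-jl}).$$

This one function serves for both labels:

$$g_{jl}(X_l)=E\{g(x;X_{-j})\mid X_l\},\qquad g_{jl}(X_j)=E\{g(x;X_{-l})\mid X_j\}.$$

It therefore has mean $u_j$ under $f_l$ and mean $u_l$ under $f_j$. Write $\operatorname{Var}_l$ for variance under $f_l$. Centered projections on independent variables are orthogonal, so $V_j\ge\sum_{l\ne j}\operatorname{Var}_lg_{jl}$. Consequently

$$\sum_jf_j(x)V_j\ge\sum_{j<l}D_{jl},\qquad D_{jl}=f_j(x)\operatorname{Var}_lg_{jl}+f_l(x)\operatorname{Var}_jg_{jl}. \tag{7}$$

For a given pair, write $a=f_j(x)$, $b=f_l(x)$ and $z=u_j-u_l$. For every real $s$,

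$$\begin{aligned}
D_{jl}+s^2ab(a+b)&=\int\big\{af_l(g_{jl}-u_j-sb)^2+bf_j(g_{jl}-u_l+sa)^2\big\}\,d\mu\\
&\ge ab\,w_{jl}\{z+s(a+b)\}^2,
\end{aligned}$$

by pointwise minimization over the value of $g_{jl}$. If $\kappa_{jl}=0$, this forces $z=0$. Otherwise, the choice $s=z/\kappa_{jl}$ gives $D_{jl}\ge abz^2/\kappa_{jl}$.

Finally,

$$\sum_jf_j(\theta_j-t)u_j=\frac1F\sum_{j<l}f_jf_l(\theta_j-\theta_l)(u_j-u_l),\qquad
\sum_jf_ju_j^2\ge\frac1F\sum_{j<l}f_jf_l(u_j-u_l)^2 .$$

Together with (5) and (7), these show that

$$B_g\le\sum_{j<l}f_jf_l\left\{\frac{2(\theta_j-\theta_l)(u_j-u_l)}F-\Big(\frac1F+\frac1{\kappa_{jl}}\Big)(u_j-u_l)^2\right\}.$$

Maximize each term over $u_j-u_l$ and integrate. □

**COROLLARY 1.** *If the pairs $(f_j,\theta_j)$ take only $k$ distinct values, with parameters $\vartheta_1,\dots,\vartheta_k$, then $\Gamma\le\sum_{a<b}(\vartheta_a-\vartheta_b)^2$, whatever the densities and the sample size.*

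**PROOF.** Let $F_a$ be the sum of the densities of type $a$, and put $I_{ab}=\int F_aF_b/(F_a+F_b)\,d\mu$. For labels of types $a$ and $b$, one has $w_{jl}\ge I_{ab}/F$, and so $\kappa_{jl}\le F/I_{ab}$. The coefficient of $(\vartheta_a-\vartheta_b)^2$ in $U$ is thus at most $I_{ab}^{-1}\int F_aF_b/F\,d\mu\le1$. It is zero if $I_{ab}=0$. □

**COROLLARY 2.** *On a countable sample space, $\Gamma\le2\sum_xv(x)$. In particular, $\Gamma\le L^2$ for Poisson means in $[0,L]$.*

**PROOF.** With counting measure, the term $y=x$ shows that $w_{jl}\ge1/2$, so $\kappa_{jl}\le2$. In the Poisson case $v(x)=t(x)\{t(x+1)-t(x)\}$, and $t$ is nondecreasing with values in $[0,L]$. Hence $\sum_xv(x)\le L^2/2$. □

A lower bound for real observations comes from the residual of the empirical distribution function, on which Edelman's estimator is based. Let $q_j(x)=P(X_j\le x)$, and put

$$\sigma^2=\sum_jq_j(1-q_j),\qquad h=\sum_{j<l}p_jp_l(\theta_j-\theta_l)(q_l-q_j).$$

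Take $g(x;X_{-j})=b(x)[\#\{l\ne j:X_l\le x\}-\sum_lq_l(x)]$. Then $u_j=-bq_j$ and $V_j\le b^2\sigma^2$, so $B_g\ge F\{2bh-b^2(1+\sigma^2)\}$. The choice $b=h/(1+\sigma^2)$ gives

$$\Gamma\ge\int\frac{Fh^2}{1+\sigma^2}\,d\mu. \tag{8}$$

From now on $f_j(x)=\phi(x-\theta_j)$, where $\phi$ is the standard normal density. Every term of $h$ is then nonnegative.

**THEOREM 4.** *For $n\ge2$ and $L>0$, put*

$$\Lambda(n,L)=\min\big\{L^4,\ L^2,\ L\sqrt{\log(e+n/L)},\ n\big\}.$$

*For normal observations of variance 1,*

$$c\,\Lambda(n,L)\le\sup_{\theta\in[0,L]^n}\Gamma\le16\,\Lambda(n,L).$$

*Moreover, $\Gamma\le L^2$ on $[0,L]^n$.*

**PROOF.** The upper bounds will be proved for $U$. Fix a pair of labels, and put $d=|\theta_j-\theta_l|$ and $z=(\theta_j+\theta_l)/2-x$. The substitution $y=x+s$ gives

$$w_{jl}(x)=\int_0^\infty\frac{\cosh(zs)}{\cosh(ds/2)}e^{-s^2/2}\,\mathrm ds\ge\int_0^\infty e^{-s^2/2-ds/2}\,\mathrm ds\ge\frac1{1+d/2},$$

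the last step being a standard bound on Mills' ratio. Thus $\kappa_{jl}\le d$ when $d\ge2$. When $d\le2$, (6) and $\rho_{jl}^{-2}=e^{d^2/4}$ give $\kappa_{jl}\le2\phi(0)(e^{d^2/4}-1)\le d$. In all cases,

$$\kappa_{jl}\le|\theta_j-\theta_l|. \tag{9}$$

Since $v=t'$, one has $\int v\,dx\le L$, and (9) gives $U\le L^2$. Also $U\le\int Fv\,dx=R_S\le n$. For $L\le1$, (6) and $v\le L^2/4$ give

$$U\le\frac{L^2}2(e^{L^2/4}-1)\int\max_jf_j\,dx\le L^4,$$

because the integral is at most $1+L/\sqrt{2\pi}$.

Next fix $H>0$. By (9), the pairs at distance at most $H$ contribute at most $LH$ to $U$. Both $X-\theta_J$ and $X-\theta_{J'}$ are distributed as a standard normal variable $Z$. The other pairs therefore contribute at most

$$\frac n2E\big[(\theta_J-\theta_{J'})^2;\,|\theta_J-\theta_{J'}|>H\big]\le4nE[Z^2;\,|Z|>H/2]\le12ne^{-H^2/16}. \tag{10}$$

The choice $H=4\sqrt{\log(e+n/L)}$ completes the proof that $U\le16\Lambda$.

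For the lower bound, first let $L\le1$. Place $\lfloor n/2\rfloor$ means at 0 and the rest at $L$. On $[0,1]$ one has $F\ge cn$, $h\ge cL^2$ and $1+\sigma^2\le n$, so (8) gives $\Gamma\ge cL^4$.

Now let $1\le L\le n$, and put

$$d=\min\big\{L,\sqrt{\log(e+n/L)}\big\},\qquad k=\min\{n,\lfloor L/d\rfloor+1\},\qquad m=\lfloor n/k\rfloor .$$

Then $d\ge1$, $k-1\ge L/(2d)$ and $m\ge nd/(4L)$. Place $m$ or $m+1$ means at each of $0,d,\dots,(k-1)d$.

Let $x$ be within $1/(4d)$ of a midpoint between adjacent clusters. Each of those two clusters contributes an amount of order $m\phi(d/2)$ to $F$, and all the others together contribute at most $Cm\phi(d/2)$. Each of the two thus has posterior probability at least $c$. Their values of $q_j$ differ by at least $c$, so $h\ge cd$. Furthermore,

$$F\ge cm\phi(d/2)\ge cd\,(n/L)(e+n/L)^{-1/8}\ge cd .$$

Every mean is at distance at least $d/4$ from $x$, so the normal tail bound gives $\sigma^2\le4F/d$. The integrand in (8) is therefore at least $cd^3$ on $k-1$ disjoint intervals of length $1/(2d)$. Hence $\Gamma\ge cLd\ge c\Lambda$.

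For $L>n$, the configuration constructed for $L=n$ gives $\Gamma\ge cn$. □

In particular, the average squared-error risks of the two oracles agree in the limit, uniformly over means in an interval of length $L_n$, exactly when $L_n=o(n)$. The next theorem replaces the condition on the range by a moment condition.

**THEOREM 5.** *Fix $r>0$ and $M>0$. For normal observations of variance 1 and all sufficiently large $n$,*

$$c\,n^{1/(r+1)}\le\sup\Big\{\Gamma:\ \frac1n\sum_j|\theta_j|^r\le M\Big\}\le C\,n^{1/(r+1)},$$

*where $c$ and $C$ depend only on $r$ and $M$.*

**PROOF.** Put $N=n^{1/(r+1)}$ and $H=4\sqrt{\log n}$. By (10), pairs at distance greater than $H$ contribute at most 12 to $U$. Every other pair lies in one of the intervals

$$[-2H,2H],\qquad \pm[2^{i-1}H,2^{i+1}H],\quad i\ge1 .$$

The integrand in Theorem 3 equals $f_jf_l/(F+F^2/\kappa_{jl})$, which can only increase when other densities are removed from $F$. The pairs within an interval therefore contribute no more than the value of $U$ computed from the means in that interval alone. The bounds just proved for $U$ can thus be applied to each interval.

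The central interval contributes at most $(4H)^2=O(\log n)$. An interval of index $i$ has length $L_i=3\cdot2^{i-1}H$ and contains at most $CnL_i^{-r}$ means. These intervals contribute at most

$$C\sum_{L_i\le N}L_i\sqrt{\log(eN/L_i)}+C\sum_{L_i>N}nL_i^{-r}\le CN .$$

For the lower bound, put one mean at each of $k+1,\dots,2k$ and the rest at 0, where $k=\lfloor c_0N\rfloor$. The moment condition holds if $c_0$ is small. On $[k,2k]$, the means at 0 contribute $o(1)$ to $F$ and to $\sigma^2$. Within $1/4$ of each of the $k-1$ midpoints between consecutive nonzero means, it follows that $F\ge c$, $h\ge c$ and $\sigma^2\le C$. By (8), $\Gamma\ge ck$. □

The gap is unchanged by a common translation of the means. For the class $n^{-1}\sum(\theta_j-\bar\theta)^2\le M$ suggested in Section 4 of Edelman (1988), the largest difference in average risk is therefore of order exactly $n^{-2/3}$.

## 3. Computation and performance of a corrected rule

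The permutation Bayes rule involves permanents of order $n$. For normal means in a fixed interval, all but a vanishing part of its advantage can be obtained by inverting one matrix.

All entries of $A$ are positive, so $I-A$ is invertible on the vectors whose coordinates sum to zero. The derivative $p'(x)$, with coordinates $p_j(x)\{\theta_j-t(x)\}$, is such a vector. Define

$$\alpha(x)=(I-A)^{-1}p'(x),\qquad \gamma=\int F(x)\,p'(x)^{\mathsf T}A\,\alpha(x)\,dx,$$

and consider the rule

$$\hat\theta_j=t(X_j)-\alpha(X_j)^{\mathsf T}\sum_{l\ne j}p(X_l). \tag{11}$$

Both $\gamma$ and (11) depend on the means only through their unordered collection. Inverse operators of this kind also arise in the expansions of Harchaoui, Liu and Pal (2024) for random matchings of independent samples.

**THEOREM 6.** *For normal observations of variance 1, with $n\ge2$ and means in an interval of length $L$,*

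$$|\Gamma-\gamma|\le C_Ln^{-1/2},$$

*and the total risk of (11) is at most $R_P+C_Ln^{-1/2}$. The constant $C_L$ depends only on $L$.*

**PROOF.** Take the interval to be $[0,L]$. Constants may now depend on $L$, and $C_x$ denotes a quantity of the form $Ce^{C|x|}$, so that $\int FC_x\,dx\le Cn$. Write $P_l$ and $\operatorname{Cov}_l$ for expectation and covariance under $f_l$.

Fix $x$, and put $\beta=p'(x)$, $\alpha=\alpha(x)$ and $\psi(y)=\alpha^{\mathsf T}p(y)$. Since $A_{jl}\ge c/n$, the matrix $A$ contracts zero-sum vectors in the maximum norm by the factor $1-c$. Since also $p_j(x)\le C_x/n$,

$$\max_j|\beta_j|+\max_j|\alpha_j|+\sup_y|\psi(y)|\le C_x/n. \tag{12}$$

Note that $P_l\psi=(A\alpha)_l$, and that these numbers sum to zero. For any $\chi$ integrable under every $f_l$,

$$\sum_l\operatorname{Cov}_l(\psi,\chi)=\sum_l\{\alpha_l-(A\alpha)_l\}P_l\chi=\sum_l\beta_lP_l\chi. \tag{13}$$

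In particular, $k:=\sum_l\operatorname{Var}_l\psi=\beta^{\mathsf T}A\alpha$. Thus $\gamma=\int Fk\,dx$, and $k\le C_x/n$.

For the rule (11), $u_j=P_j\psi$ and $V_j\le k$. Hence $B_g\ge F(k-C_x/n^2)$, and the rule improves on $R_S$ by at least $\gamma-C/n$. It remains to show that no equivariant rule improves on $R_S$ by more than $\gamma+Cn^{-1/2}$.

Let $g$ have finite risk, and choose $j$ with $V:=V_j\le\sum_lp_lV_l$. The Hoeffding decomposition of $g(x;X_{-j})$ has first-order terms $a_l=g_{jl}-u_j$. Its second-order terms $e_{lm}$ are defined by

$$Eg(x;y,z,X_{-jlm})=u_j+a_l(y)+a_m(z)+e_{lm}(y,z). \tag{14}$$

With $\|e_{lm}\|$ the norm in $L_2(f_l\otimes f_m)$, orthogonality gives

$$\sum_lP_la_l^2+\sum_{l<m}\|e_{lm}\|^2\le V,$$

where the indices differ from $j$. Some $m\ne j$ therefore satisfies $\sum_{l\ne j,m}\|e_{lm}\|\le\sqrt{2V}$.

Put $b_l=a_l-P_ja_l=g_{jl}-u_l$ for $l\ne j$, and $b_j=0$. Then $P_lb_l=u_j-u_l$ for every $l$, and $\sum_l\operatorname{Var}_lb_l\le V$. The left side of (14) is symmetric in $y$ and $z$. Interchanging them, subtracting, and integrating $z$ against $f_j$ gives, for $l\ne j,m$,

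$$b_l(y)-b_m(y)=\int\{e_{lm}(z,y)-e_{lm}(y,z)\}f_j(z)\,dz .$$

Since $\int f_i^2/f_{i'}\,dx\le e^{L^2}$ for all labels $i,i'$, Schwarz's inequality gives $P_l|b_l-b_m|\le C\|e_{lm}\|$. It also gives $P_j|b_m|\le C\sqrt V$. Consequently

$$\sum_lP_l|b_l-b_m|\le C\sqrt V .$$

Apply (13) with $\chi=b_m$, and replace $b_m$ by $b_l$ in the $l$th term of each side. By (12), the resulting error is at most $C_x\sqrt V/n$. Since $\sum_l\beta_l=0$,

$$\Big|\sum_l\beta_lu_l\Big|=\Big|\sum_l\beta_lP_lb_l\Big|\le\Big|\sum_l\operatorname{Cov}_l(\psi,b_l)\Big|+\frac{C_x\sqrt V}n\le\Big(\sqrt k+\frac{C_x}n\Big)\sqrt V .$$

It now follows from (5) that

$$B_g\le F\big\{2(\sqrt k+C_x/n)\sqrt V-V\big\}\le F(\sqrt k+C_x/n)^2\le F(k+C_xn^{-3/2}).$$

Integration over $x$ finishes the proof. □

## 4. Discussion

For any estimator, the total squared-error regret against the permutation oracle equals the regret against the simple oracle plus $\Gamma$. Existing regret bounds for normal means therefore carry over to the stronger standard, and Theorems 4 and 5 give the exact worst-case order of the added term. In Edelman's setting, with $|\theta_j|\le M$, the addition to the average regret is at most $4M^2/n$ for every $n$.

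Theorem 2 has a simple interpretation. A posterior distribution on matchings assigns total probability 1 to each label. The separate posteriors $p(X_l)$ do so only on average, and $W$ is the expected sum of their squared violations of these constraints. The theorem says that such violations are the only obstacle to equivalence. Dependence of the loss on the observation is used only in proving that the condition is necessary.

Some quantitative questions remain. The exponent $1/27$ is not claimed to be sharp. For parameters in $[0,1]$ and an arbitrary model, Theorem 1 and Pinsker's inequality give $\Gamma\le21\,T\log(en/T)$. This is sharp up to the logarithm: $k$ copies of the two-point normal example with $L=1$, placed on disjoint sample spaces, have $T\le2k$ and $\Gamma\ge ck$. Whether the logarithm can always be removed is not decided here. Nor is the exact order of the gap for multivariate normal means.
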